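\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{titlesec}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Diffusion limit of random walks on directed kNN graphs of large fixed degree on compact manifolds of dimension at least three}
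\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sample $n$ independent points from a smooth positive density on a closed connected submanifold of $\R^m$ of dimension $d\ge3$, and draw an arrow from each point to its $k$ nearest neighbors. The non-reversible walk on this graph is known to approach a diffusion when $k$ grows somewhat faster than $n^{2/(d+2)}$. We prove that the walk, restricted to the largest strongly connected component, has a diffusion limit for every fixed $k$ above a constant depending only on $d$. The semigroups converge almost surely, uniformly in time and in the starting point, at a polynomial rate. The estimate holds for all $k$ between this constant and a small power of $n$. The limit has two coefficients that depend only on $k$ and $d$ and tend to their classical values as $k\to\infty$. The proof combines a renormalization argument for a walk that is neither reversible nor elliptic with a linear response estimate that identifies the drift.
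\end{abstract}

\noindent\textit{MSC2020 subject classifications:} 60K37, 60F17, 05C81, 60D05.

\medskip
\noindent\textit{Key words and phrases:} directed $k$-nearest-neighbor graph, graph Laplacian, random walk in random environment, quenched invariance principle, renormalization, linear response.

\section{Introduction}

Throughout, $\cM$ is a $d$-dimensional submanifold of $\R^m$ with volume measure $\mu$, and $X_1,X_2,\dots$ are independent points of law $p\,\mu$. The directed $k$NN graph on $X_1,\dots,X_n$ has an arrow $x\to y$ whenever $y$ is one of the $k$ other sample points closest to $x$ in $\R^m$. Let $\cC_n$ be its largest strongly connected component, and let $h=(k/(nV_d))^{1/d}$, where $V_d$ is the volume of the unit ball of $\R^d$. Our object is the operator
\begin{equation}\label{eq:An}
\cA_nf(x)=\frac1{kh^2}\sum_{y\in\cC_n:\ x\to y}\big(f(y)-f(x)\big),\qquad x\in\cC_n .
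\end{equation}
It generates the walk that follows all arrows of $\cC_n$ at the same rate.

Gu\'erin, Nguyen and Tran \cite{GNT} proved that the directed $k$NN Laplacian converges almost surely and uniformly when $n^{2/(d+2)}(\log n)^{d/(d+2)}\ll k\ll n$. In the normalization \eqref{eq:An}, their limit is the member $a=b=1/(d+2)$ of the family
\begin{equation}
\cA_{a,b}f=p^{-2/d}\Big(\frac a2\,\Delta_\cM f+b\,\langle\nabla_\cM\log p,\nabla_\cM f\rangle\Big).
\end{equation}
In applications, however, $k$ is usually kept fixed, and two obstacles appear. First, the sampling noise in $\cA_nf(x)$ has size $h^{-1}k^{-1/2}$, which diverges. Second, a tight group of $k+1$ points has no outgoing arrow, so the unrestricted walk can be trapped. On a Poisson process it is trapped almost surely \cite{BCGT}. Restricting to $\cC_n$ removes the closed traps, but not the regions that are merely hard to leave. We show that the restricted walk nevertheless has a diffusion limit.

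\begin{assump}\label{hyp}
The manifold $\cM$ is smooth, compact, connected, without boundary and of dimension $d\ge3$. The density $p$ is smooth and positive.
\end{assump}

Let $\cF$ be the unit ball of $C^3(\cM)$.

\begin{theorem}[Main theorem]\label{th:main}
For $d\ge3$ there are $k_0$ and $c>0$, depending only on $d$, and numbers $a_k,b_k>0$ ($k\ge k_0$), depending only on $k$ and $d$, with the following property. Under Assumption~\ref{hyp}, if $k=k_n$ satisfies $k_0\le k_n\le n^c$ for large $n$, then with probability $1$,
\begin{equation}\label{eq:main}
\sup_{t\ge0}\ \sup_{f\in\cF}\ \sup_{x\in\cC_n}\Big|e^{t\cA_n}f(x)-e^{t\cA_{a_k,b_k}}f(x)\Big|=O(n^{-c}).
\end{equation}
Moreover, $a_k$ and $b_k$ tend to $1/(d+2)$ as $k\to\infty$.
\end{theorem}

Thus the limit of \cite{GNT} describes the walk on $\cC_n$ even when $k_n\to\infty$ arbitrarily slowly. For fixed $k$, the microscopic disorder can only change two constants.

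\begin{corollary}\label{cor}
Under Assumption~\ref{hyp}, let either $k\ge k_0$ be fixed and $(a,b)=(a_k,b_k)$, or $k_n\to\infty$ with $k_n\le n^c$ and $a=b=1/(d+2)$. For almost every sample:
\begin{itemize}
\item[i.] if $x_n\in\cC_n$ and $x_n\to x$, the walk started at $x_n$ converges in law, in the Skorokhod space, to the diffusion with generator $\cA_{a,b}$ started at $x$;
\item[ii.] the invariant probability of the walk on $\cC_n$ converges weakly to the probability proportional to $p^{2b/a+2/d}\mu$.
\end{itemize}
\end{corollary}

The limit for large $k$ was identified by Ting, Huang and Jordan \cite{THJ}. Hashimoto, Sun and Jaakkola \cite{HSJ} and Bonis \cite{Bonis} studied the walk and its invariant measure in the same range of $k$ as \cite{GNT}. They raised the question whether $k\gg\log n$ is enough; see \cite[Section~5.1]{Bonis}. These works rest on pointwise convergence of the generator. For undirected graphs, variational methods go much further. Calder and Garc\'ia Trillos \cite{CGT} proved spectral convergence for symmetrized $k$NN graphs, and Armstrong and Venkatraman \cite{AV} treated geometric graphs on a Poisson cloud down to the percolation threshold. The directed walk is not reversible and has no explicit invariant measure, so these methods do not apply to it.

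The Euclidean part of our argument gives the following result.

\begin{theorem}\label{th:poisson}
Let $d\ge3$ and $k\ge k_0$. Almost surely, the directed $k$NN graph of a Poisson process of intensity $k/V_d$ in $\R^d$ has a unique infinite strongly connected component, and the following holds. If $Y$ follows each arrow of this component at rate $1/k$, from any of its vertices, then $(r^{-1}Y_{r^2t})_{t\ge0}$ converges in law as $r\to\infty$ to a Brownian motion with covariance $a_kI$.
\end{theorem}

The closest results concern small isotropic perturbations of the simple random walk or of Brownian motion in dimension $d\ge3$. They are due to Bricmont and Kupiainen \cite{BK}, Sznitman and Zeitouni \cite{SZ}, Bolthausen and Zeitouni \cite{BZ}, and Baur \cite{Baur}. We follow their multiscale strategy. From \cite{BZ} we take the ideas of pairing a weak error with a total variation bound and of enlarging the steps in bad regions. As in \cite{Baur}, time is treated after space. In those works the perturbation is small at every site. Here it is small only in probability, there is no ellipticity, and membership of $\cC_n$ is not a local property. On a manifold there is also no exact isotropy, and a drift of relative size $h$ has to be extracted from a noise of size $k^{-1/2}$.

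We do not treat $d\le2$ or small $k$. Our value of $k_0$ is very large, and we do not know whether $a_k=b_k$.

Section~\ref{sec:outline} reduces Theorem~\ref{th:main} to three propositions. Sections~\ref{sec:geo} and~\ref{sec:ker} contain the geometric and analytic tools. The three propositions are proved in Sections~\ref{sec:ren}, \ref{sec:dist} and~\ref{sec:man}. Two computations for large $k$ are in the Appendix.

\begin{notation}
$B(x,r)$ is a closed ball of $\R^d$. For a Markov kernel $\Pi$ we write $\Pi(x)$ for $\Pi(x,\cdot)$. The kernel $\gamma^s(x)$ is Gaussian with mean $x$ and covariance $sI$, and $\gamma=\gamma^1$. The Wasserstein distance of order one is $W$, and total variation distances are at most $1$. The symbols $\P,\E$ refer to the points and $\mathbf P_x,\mathbf E_x$ to the walk. Constants $C,c>0$ may change from line to line and never depend on $k$.
\end{notation}

\section{Outline of the proof}\label{sec:outline}

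In a chart magnified by $1/h$, the graph looks as follows. Let $\omega$ be a Poisson process of intensity $k/V_d$ in $\R^d$. Let $0\le\rho\le1/100$, and let $D$ be a deterministic measurable function with
\begin{equation}\label{eq:D}
\big|D(x,y)-|x-y|\big|\le\rho\min\{1,|x-y|\}.
\end{equation}
Each $x\in\omega$ points to the $k$ other points minimizing $D(x,\cdot)$, with ties broken by a fixed rule. We call $\rho$ the \emph{distortion}. The case $D(x,y)=|x-y|$ is the \emph{flat} model; its law is invariant under isometries.

Let $\cV$ be the set of vertices from which an infinite self-avoiding directed path starts. At rate one, the walk $Y$ picks one of the $k$ arrows at its position and follows it if its head lies in $\cV$. A starting point outside $\cV$ is replaced at once by a uniform choice among its $k$ nearest points of $\cV$ for the Euclidean distance (all tied points are included). The semigroup $P_t$ thus consists of Markov kernels on all of $\R^d$.

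Put $\delta=1/100$, and write $a=a_k$ for the constant of the next proposition. A time $t$ is \emph{good at $x$} if
\begin{align}
W\big(P_s(x),\gamma^{as}(x)\big)&\le t^{1/2-\delta}&&\text{for all }s\le t,\label{eq:good1}\\
\TV{P_t(x)-P_t(y)}&\le1/3&&\text{for all }y\in B(x,\sqrt{at}/5).\label{eq:good2}
\end{align}

\begin{proposition}[Homogenization]\label{prop:A}
There are numbers $a_k\to1/(d+2)$ and $C=C(d)$ such that the following holds for every $M$ and all $k\ge k_0(d,M)$. If $t\ge(\log k)^C$ and $\rho\le(kt)^{-4d}$, then with probability at least $1-t^{-M}$, the time $t$ is good at every point of $B(0,t)$.
\end{proposition}

This covers only times that are small powers of $1/\rho$. The next result goes beyond time $1/\rho$. It also shows that the averaged displacement $B_t(x)=\E\mathbf E_x[Y_t-x]$ is almost additive in time.

\begin{proposition}[Linear response]\label{prop:B}
Let $\epsilon,M>0$, $\rho>0$, $\Lambda=\rho^{-\epsilon}$ and $k_0(d,\epsilon,M)\le k\le\rho^{-1/(10d)}$. With probability at least $1-\rho^M$, for all $1\le t\le\rho^{-5/4}$ and $x,y\in B(0,\rho^{-2})$,
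\begin{equation}\label{eq:WL}
W\big(P_t(x),\gamma^{at}(x)\big)\le\Lambda t^{1/4},\qquad \TV{P_t(x)-P_t(y)}\le\Lambda\frac{1+|x-y|}{\sqrt t}.
\end{equation}
Moreover, if $t$ is a power of two and $\Lambda\le t\le\rho^{-5/4}/2$, then
\begin{equation}\label{eq:double}
\|B_{2t}-B_t-\gamma^{at}B_t\|_\infty\le\Lambda\rho\,t^{3/4}.
\end{equation}
\end{proposition}

We then recover uniform consistency on the manifold, with a mesoscopic difference quotient in place of the generator.

\begin{proposition}[Mesoscopic consistency]\label{prop:C}
There are $k_0$, $c$ and $b_k$ as in Theorem~\ref{th:main} such that, under its hypotheses, the following holds for some deterministic times $s_n=O(n^{-2c})$. With probability at least $1-Cn^{-2}$, for all $f\in\cF$, on $\cC_n$,
\[
\Big|\frac{e^{s_n\cA_n}f-f}{s_n}-\cA_{a_k,b_k}f\Big|+\sup_{s\le s_n}\big|e^{s\cA_n}f-f\big|\le Cn^{-c}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{cor}]
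The operator $\cA=\cA_{a_k,b_k}$ is symmetric for the probability $\pi\propto p^{2b_k/a_k+2/d}\mu$. For $f\in\cF$ put $u_s=e^{s\cA}f-\pi(f)$. Parabolic regularity and the spectral gap give $\|u_s\|_{C^3}\le Ce^{-c's}$, uniformly in $k$. By Proposition~\ref{prop:C},
\[
|e^{s_n\cA_n}u_s-u_{s+s_n}|\le Cs_nn^{-c}e^{-c's}\quad\text{on }\cC_n .
\]
Summing over the multiples $s$ of $s_n$ gives \eqref{eq:main} at those times. The second term in Proposition~\ref{prop:C} handles the other times, and the Borel--Cantelli lemma concludes. Part i of the corollary follows from \cite[Theorem~4.2.11]{EK}. Part ii follows by letting $t\to\infty$ in \eqref{eq:main}.
\end{proof}

\section{Some geometric properties of the graph}\label{sec:geo}

Cut $\R^d$ into cubic cells of side $1/(100d)$. A point $w$ is \emph{regular} if every cell meeting $B(w,20)$ contains between one half and twice its expected number of points. Then $B(w,2)$ contains more than $k+1$ points, and every vertex of $B(w,10)$ points to all other vertices within distance $1/4$. This has two consequences.
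\begin{itemize}
\item[(G1)] If $S$ is a connected set of regular points, the vertices within distance $5$ of $S$ communicate, through vertices within distance $6$ of $S$.
\item[(G2)] If the segment of an arrow $y\to z$ contains a regular point $w$, then $|w-z|\le5$. Otherwise $y$ would prefer every point of $B(w,2)$ to $z$.
\end{itemize}
A closed unit lattice cube is \emph{bad} if it contains a non-regular point. Any $j$ given cubes are all bad with probability at most $e^{-ckj}$. A \emph{cluster} is a component of the union of the bad cubes. Its boundary consists of regular points. Its \emph{fill} is its union with the bounded components of its complement. Two fills are nested or disjoint. We use the Phragm\'en--Brouwer property \cite[Chapter~II]{Wilder}: if $A\subset\R^d$ is compact and connected, every component of $\R^d\setminus A$ has a connected boundary.

\subsection{Locality}

Call $B(x,r)$ \emph{tame} if all clusters meeting $B(x,4r)$ have diameter at most $\sqrt r$. Call a random variable \emph{$r$-local at $x$} if it is determined by the jump rules at the points of $B(x,r)$, including the initial replacement.

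\begin{lemma}\label{lem:local}
Let $k$ and $r$ be large. With probability at least $1-e^{-ck\sqrt r}$, the ball $B(x,r)$ is tame and meets $\cV$. On this event:
\begin{itemize}
\item[i.] There is a set $H\subset\cV$, $2\sqrt r$-dense in $B(x,2r)$, whose vertices communicate inside $B(x,4r)$. Every directed path that starts in $B(x,2r)$ and reaches a distance larger than $\sqrt r$ meets $H$.
\item[ii.] A vertex of $B(x,2r)$ is in $\cV$ if and only if it starts such a path. All jumps from $B(x,2r)$ have length at most $2\sqrt r$.
\item[iii.] Every $r$-local variable $F$ equals a function $\widehat F$ of $\omega\cap B(x,5r)$.
\end{itemize}
The flat and distorted values of $\widehat F$ differ with probability at most $Ck^3r^{3d}\rho$.
\end{lemma}

\begin{proof}
By the Peierls bound, with the stated probability the ball is tame and meets no fill of diameter larger than $\sqrt r$. Also, almost surely, bounded sets meet finitely many fills. Then $B(x,r/2)$ contains a point outside all fills. Take a half-line from this point and divert it along the boundaries of the maximal fills. This gives an unbounded connected set of regular points, so $B(x,r)$ meets $\cV$ by (G1).

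Now assume only that the ball is tame and meets $\cV$. Let $S$ be $B(x,3r)$ minus the fills of the clusters meeting $B(x,4r)$. Let $H$ be the set of vertices within distance $5$ of $S$. Diverting segments as above, we see that the vertices of $H$ communicate. The maximal fills are disjoint compact sets, so every connected subset of $B(x,3r)$ of diameter larger than $\sqrt r$ meets $S$. By (G2), the paths in i meet $H$ and the arrows are short. One of these paths is infinite, so $H\subset\cV$. This gives i and ii, and iii follows by using the criterion in ii as the definition of $\cV$. We set $\widehat F=0$ if the ball is not tame. The two values of $\widehat F$ agree unless three distinct points $z,y,y'$ of $\omega\cap B(x,5r)$ satisfy $||z-y|-|z-y'||\le2\rho$.
\end{proof}

We call $\widehat F$ the \emph{local version} of $F$. Applying the lemma to the balls $B(x,2^ir)$ shows that the moments of $Y_t-x$ grow at most polynomially in $t$. This will allow us to discard events of very small probability in expectations.

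\subsection{Short escape paths}

The next lemma adapts the rerouting argument of Antal and Pisztora \cite{AP}. We write $y_1$ for the first coordinate of $y$.

\begin{lemma}\label{lem:escape}
To each $y\in\cV$ one can attach a directed path in $\cV$ from $y$ to a vertex $y^+$ with $y^+_1\ge y_1+2$, so that the following holds. For each finite set $S$ of unit cubes there is a variable $\mathsf w(S)$ with
\[
\E e^{\vartheta\mathsf w(S)}\le e^{C\vartheta|S|},\qquad 1\le\vartheta\le ck .
\]
If $y^{(1)},y^{(2)},\dots\in\cV$ lie in cubes of $S$ and $y^{(i+1)}_1\ge(y^{(i)})^+_1$ for all $i$, then their paths have at most $C\mathsf w(S)$ arrows in total.
\end{lemma}

\begin{proof}
Let $A$ be the union of the unit cube containing $y$ and the clusters meeting this cube. Its boundary is regular. Follow an infinite self-avoiding path from $y$, drawn with straight segments. Whenever it enters a bounded component $U$ of $\R^d\setminus A$, skip to the last arrow meeting $\partial U$. By (G2), the heads of the entering arrow and of this last arrow lie within distance $5$ of the connected set $\partial U$. We join them using (G1). Eventually we reach the boundary of the unbounded component. By (G1) we continue to a vertex $y^+$ within distance $1/100$ of $w+(3,0,\dots,0)$, where $w$ is a rightmost point of $A$. This vertex communicates with a vertex of the infinite path, so it lies in $\cV$. We have stayed within distance $6$ of $A$.

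Take a shortest path $z_0,z_1,\dots$ from $y$ to $y^+$ in this neighborhood. Let $R(z)$ be the distance from $z$ to the closest other vertex to which it does not point. Then $|z_j-z_i|\ge R(z_i)$ for $j\ge i+2$, and $B(z,2R(z))$ contains $k$ points. Call a dyadic cube of side $2^{-j}$, $j\ge j_0(d)$, \emph{heavy} if it contains at least $6^{-d}k$ points. For $j_0$ large this has probability at most $e^{-ckj}$. A vertex with $2^{-j-1}<R(z)\le2^{-j}$ lies within distance $2^{1-j}$ of a heavy cube of side $2^{-j}$. By packing, each heavy cube accounts for at most $C$ vertices of the path. Each unit cube contains at most $C$ vertices of the path with $R(z)>2^{-j_0}$. Hence the length is at most $C\sum_Q(1+Z_Q)$, where $Q$ runs over the unit cubes within distance $8$ of $A$, and $Z_Q$ counts the heavy cubes in $Q$.

The $Z_Q$ are independent. Each is at most the sum of the indices $j$ of the minimal heavy cubes in $Q$, and these cubes are disjoint. Therefore
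\[
\E e^{2\vartheta Z_Q}\le\exp\Big(\sum_{j\ge j_0}2^{jd}e^{2\vartheta j-ckj}\Big)\le2 .
\]
Let $\mathsf w(S)$ be the sum of $1+Z_Q$ over the cubes within distance $8$ of $S$ or of a cluster meeting $S$. The vertices $y^{(i)}$ use distinct cubes and distinct clusters, which gives the bound on the total length. There are at most $C^{|S|+j}$ ways to attach $j$ cubes to $S$. By the Cauchy--Schwarz inequality,
\[
\E e^{\vartheta\mathsf w(S)}\le\sum_{j\ge0}e^{-ckj}e^{C\vartheta(|S|+j)}\le e^{C\vartheta|S|},
\]
provided $\vartheta/k$ is small enough.
\end{proof}

\section{Some estimates for kernels close to a Gaussian}\label{sec:ker}

This section is deterministic. Let $K$ be a large integer, and write $A\lesssim B$ for $A\le K^CB$. Numbers of steps and sizes of functions will be at most $e^{C\sqrt K}$. Errors of order $e^{-cK}$ are therefore \emph{negligible}, and we omit them.

For a Markov kernel $\Pi$ on $\R^d$, define the \emph{error}
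\[
e(x)=\min\{1,W(\Pi(x),\gamma(x))\}
\]
if $\Pi(x)$ is carried by $B(x,2K)$ and $\TV{\Pi(x)-\Pi(y)}\le1/2$ for all $y\in B(x,1/10)$. Otherwise put $e(x)=1$. Let $\bar e(x)=2^{-K}+\sup_{B(x,K^3)}e$.

We use two elementary facts. First, by coupling increments, a chain $Z$ with kernel $Q$ and a Gaussian walk $Z'$ started at $x$ can be constructed so that
\begin{equation}\label{eq:couple}
\mathbf E\max_{j\le T}|Z_j-Z'_j|\le\sum_{u<T}Q^u\big[W(Q(\cdot),\gamma(\cdot))\big](x).
\end{equation}
Second, suppose that a Markov process has jumps of length at most $r$, and that from every point it stays within distance $r$ during a given time with probability at least $1/2$. By the strong Markov property, it moves by more than $cKr$ during that time with negligible probability. We call this the \emph{exit bound}.

The lemmas are stated with global hypotheses. In applications the hypotheses hold on $B(x,K^2\sqrt T)$, and the exit bound confines the chain to $B(x,K\sqrt T)$. We then put $\Pi=\gamma$ and cut off all functions outside the larger ball. The proofs are unchanged up to negligible errors.

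\subsection{Smoothing and averaging}

\begin{lemma}\label{lem:smooth}
For $y,z\in B(x,2K)$ we have $\TV{\Pi^K(y)-\Pi^K(z)}\lesssim|y-z|+\bar e(x)$. Consequently $|(\Pi-\gamma)\Pi^Kg|\lesssim\bar e\,\|g\|_\infty$ and, for $T\ge2K$,
\begin{equation}\label{eq:TV}
\TV{\Pi^T(y)-\Pi^T(z)}\le|y-z|/\sqrt T+K^CT\sup\bar e .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\theta=\bar e(x)\le1/(40K)$. Suppose that $|g(y)-g(z)|\le L|y-z|+\beta$ on a ball. By inf-convolution, $g$ is there the sum of an $L$-Lipschitz function and a function with values in $[0,\beta]$. We have $W(\Pi(y),\Pi(z))\le|y-z|+2\theta$ and $\TV{\Pi(y)-\Pi(z)}\le1/2+5|y-z|$. Hence, on a ball of radius smaller by $2K$, the function $\Pi g$ satisfies the same condition with constants $(L+5\beta,\ \beta/2+2L\theta)$. Starting from $(0,1)$, after $K$ steps we have $L\le20$ and $\beta\le2^{-K}+80\theta$. This proves the first claim. The other two follow from the same decomposition of $\Pi^Kg$ and from \eqref{eq:couple}.
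\end{proof}

\begin{lemma}\label{lem:avg}
Suppose that $W(\Pi(\cdot),\gamma(\cdot))\le\phi$ for some function $\phi$. Let $g_0,\dots,g_{T-1}$ satisfy $|(\Pi-\gamma)g_j|\le\Xi\phi$ and
\[
|\gamma^sg_j|\le\Xi\,\big(1+\min\{s,T-j\}\big)^{-3/4},\qquad0\le s\le T .
\]
Then $\big|\sum_{j<T}\Pi^jg_j\big|\le C\,\Xi\,\big(T^{1/4}+\sum_{u<T}\Pi^u\phi\big)$.
\end{lemma}

\begin{proof}
Write
\[
\sum_j\Pi^jg_j=\sum_j\gamma^jg_j+\sum_u\Pi^u(\Pi-\gamma)\sum_{0\le i<T-u-1}\gamma^ig_{u+1+i}.
\]
The first sum is at most $C\Xi T^{1/4}$, and the term $i=0$ is covered by the hypothesis. For $i\ge1$ we use $\|\nabla\gamma^ig\|_\infty\le Ci^{-1/2}\|\gamma^{i/2}g\|_\infty$. With $I=T-u-1$, the remaining terms have total Lipschitz constant at most
$C\Xi\sum_{0<i<I}i^{-1/2}\min\{i,I-i\}^{-3/4}\le C\Xi$.
\end{proof}

For $v\in[1/2,2]$, define the smoothed drift and the smoothed covariance error by
\begin{equation}\label{eq:xi}
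\begin{aligned}
\xi_1(y)&=\ind_{\bar e(y)<1}\,\Pi^K(\Pi-\gamma)[\,\cdot-y\,](y),\\
\xi_2(y)&=\ind_{\bar e(y)<1}\,\Pi^K(\Pi-\gamma)[(\cdot-y)^{\otimes2}](y)-(v-1)I .
\end{aligned}
\end{equation}
Both are $\lesssim\bar e(y)+|v-1|$.

\begin{lemma}\label{lem:step}
Suppose that $\bar e<1$, $\bar e+|v-1|\le\Xi$, and $|\gamma^s\xi_i|\le\Xi(1+s)^{-3/4}$ for $0\le s\le T$ and $i=1,2$. Then
\[
W\big(\Pi^T(x),\gamma^{vT}(x)\big)\lesssim\Xi\,\Big(T^{1/4}+\sum_{u<T}\Pi^u\bar e(x)\Big).
\]
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz and $f_i=\gamma^{vi}f$. Then
\[
\Pi^Tf-f_T=\sum_{j<T}\Pi^j(\Pi-\gamma^v)f_{T-1-j}.
\]
The terms with $j<K$ or $j=T-1$ contribute $\lesssim\Xi$. The others equal $\Pi^{j-K}g$, where $g=\Pi^K(\Pi-\gamma^v)f_i$ and $i=T-1-j\ge1$. Lemma~\ref{lem:smooth} gives $|(\Pi-\gamma)g|\lesssim\Xi\bar e$. Since $\|\nabla^3f_i\|_\infty\le C/i$, Taylor's formula gives
\[
\big|g-\xi_1\cdot\nabla f_i-\tfrac12\,\xi_2:\nabla^2f_i\big|\lesssim\Xi/i .
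\]
Both $\nabla f_i$ and $\nabla^2f_i$ have the form $\gamma^{s'}\varphi$ with $s'=vi/2$ and $\|\varphi\|_\infty\le C$. Conditioning a Brownian path on its position at time $s+s'$ shows that
\[
|\gamma^s(\xi\,\gamma^{s'}\varphi)|\le\|\varphi\|_\infty\,\big\|\gamma^{ss'/(s+s')}\xi\big\|_\infty .
\]
Hence $|\gamma^sg|\lesssim\Xi(1+\min\{s,i\})^{-3/4}$, and Lemma~\ref{lem:avg} applies.
\end{proof}

\subsection{Sparse defects}

Let $\lambda\ge e^{c\sqrt K}$ be an integer, $T=\lambda^2$ and $N=\lambda^{1/20}$. The set of \emph{defects} is $\cD=\{e>\lambda^{-3}\}$.

\begin{lemma}\label{lem:defect}
Suppose that $\cD$ is covered by at most $N$ balls $B(z_i,K^4)$ with $z_i\in\cD$. Let $Q$ be a kernel equal to $\Pi$ outside $\cD$, and assume one of the following:
\begin{itemize}
\item[(a)] $Q=\Pi$ and $e\le N^{-2}$;
\item[(b)] for $y\in\cD$, the law $Q(y)$ is carried by points at distance at most $4N^3$ from $y$ and more than $N^2$ from $\cD$.
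\end{itemize}
Then the right side of \eqref{eq:couple} is $\lesssim N^4$. In case (a), $\sum_{u<T}\Pi^u\bar e\lesssim1$. If $Q'$ is a second such kernel, then $\TV{Q^T(x)-Q'^T(y)}\le1/3$ whenever $|x-y|\le\lambda/5$.
\end{lemma}

\begin{proof}
Let $\cD'=\bigcup_iB(z_i,2K^4)$ and $V(y)=\sum_i(1+|y-z_i|^2/K^8)^{-1/2}$. Since $d\ge3$, the function $V$ is superharmonic, and $\Delta V\le-cK^{-8}$ near $\cD'$. It is bounded by $N$ and is $N$-Lipschitz. In case (b), a step from $\cD$ takes $V$ from at least $0.7$ to at most $K^4/N$. So in both cases
\[
QV\le V-cK^{-8}\ind_{\cD'}+N\lambda^{-3}.
\]
The expected number of visits to $\cD'$ in $T$ steps from $y$ is therefore $\lesssim V(y)+N/\lambda\lesssim N$. We have $W(Q(\cdot),\gamma(\cdot))\le\lambda^{-3}+5N^3\ind_\cD$, and $\bar e\le2\lambda^{-3}$ outside $\cD'$. The first two claims follow.

Compare the chain at time $\lfloor T/2\rfloor$ with the Gaussian walk. It lies within distance $N^{10}=\sqrt\lambda$ of some $z_i$ with probability $\lesssim N\lambda^{-d/2}+N^4/N^{10}\lesssim N^{-6}$. Hence the mean of $V$ at that time is $\lesssim N^{-5}$, and so is the expected number of later visits to $\cD'$.

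Let $0\le g\le1$. Outside $\cD'$ we have $Q^Kg=Q'^Kg=\Pi^Kg$. By Lemma~\ref{lem:smooth}, this function is there within $K^C\lambda^{-3}$ of a $K^C$-Lipschitz function $g_1$ with values in $[0,1]$. Thus $Q^Tg=Q^{T-K}g_1+o(1)$. The function $\gamma^ig_1$ has Lipschitz constant $\lesssim(1+i)^{-1/2}$. Telescoping, and separating the visits before and after time $T/2$, we get
\[
|Q^{T-K}g_1-\gamma^{T-K}g_1|\lesssim T\lambda^{-3}+N^4/\lambda+N^{-2}.
\]
The same holds for $Q'$, and $|\gamma^{T-K}g_1(x)-\gamma^{T-K}g_1(y)|\le1/5$.
\end{proof}

\section{Homogenization by renormalization}\label{sec:ren}

We prove Proposition~\ref{prop:A} in four steps.
\begin{itemize}
\item[Step I:] Control the position of the walk at stopping times that ignore the time lost in traps. The probability bounds are stretched exponential.
\item[Step II:] Deduce a crude bound on exit times.
\item[Step III:] Prove a law of large numbers for the stopping times.
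\item[Step IV:] Return to deterministic times.
\end{itemize}

\subsection{Step I: the position of the walk}

We define lengths $\ell_j$ and \emph{steps of level $j$} recursively. Put
\[
\ell_0=(\log k)^{4000d},\quad\lambda_j=\lceil\ell_j^{1/(4000d)}\rceil,\quad N_j=\lambda_j^{1/20},\quad K_j=\lceil\log^2\ell_j\rceil .
\]
A step of level $j$ from $x$ is the walk run up to a stopping time. In all cases it is stopped when it leaves $B(x,K_j\ell_j)$. Let $\Pi_j(x)$ be the law of its endpoint. Let $e_j$ be the error of $\Pi_j$, computed with length unit $\ell_j$ and $K=K_j$, and let $\cD_j=\{e_j>\lambda_j^{-3}\}$.

A step of level $0$ lasts a time $(d+2)\ell_0^2$. A step of level $j+1$ from $x$ consists of $\lambda_j^2$ moves.
\begin{itemize}
\item[(a)] If $e_j\le N_j^{-2}$ on $B(x,K_j^2\lambda_j\ell_j)$, every move is a step of level $j$.
\item[(b)] Otherwise, a move from a point outside $\cD_j$ is a step of level $j$. A move from a point of $\cD_j$ runs until the walk is at distance more than $N_j^2\ell_j$ from $\cD_j$.
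\end{itemize}
These rules commute with isometries. So in the flat model the field $\xi_1$ of \eqref{eq:xi}, for the kernel $\Pi_j$, is centered, and there is a number $v=v_j$ for which $\xi_2$ is centered. We set $\ell_{j+1}=\sqrt{v_j}\,\lambda_j\ell_j$ and use the same lengths in the distorted model. By induction, $e_j(x)$ is $K_j^3\ell_j$-local at $x$. Put $E_j(x)=\sup_{B(x,\ell_j)}e_j$.

We use the norm $\|F\|_*=\sup_{q\ge1}q^{-100}\|F\|_{L^q}$. It satisfies
\[
\P(|F|>u\|F\|_*)\le Ce^{-cu^{1/100}},\qquad\|\ind_A\|_*\le C|\log\P(A)|^{-100}.
\]
Taking the maximum of $J$ variables costs a factor $C\log^{100}(2J)$. For independent centered variables, \cite[Theorem~3.1]{KC} gives
\begin{equation}\label{eq:sum}
\Big\|\sum_iF_i\Big\|_*^2\le C\sum_i\|F_i\|_*^2 .
\end{equation}

\begin{lemma}\label{lem:space}
If $k$ is large and $\rho\le(k\ell_j)^{-4d}$, then $\|E_j(x)\|_*\le\ell_j^{-1/3}$ for all $x$.
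\end{lemma}

\begin{proof}
The case $j=0$ follows from Lemma~\ref{lem:base}. Assume the bound at level $j$ for both models. Drop the index, use the length unit $\ell$, and put $\varepsilon=\ell^{-1/3}$, $T=\lambda^2$ and $B=B(x,2K^2\lambda)$. Then $|v-1|\lesssim\varepsilon$. Let
\[
\Xi=|v-1|+\sup_B\bar e+\max_{i=1,2}\ \sup_{s\le T}\ \sup_B\ (1+s)^{3/4}|\gamma^s\xi_i| .
\]
We claim that $\|\Xi\|_*\lesssim\varepsilon$. By Lemma~\ref{lem:local}, replacing $\xi_i$ by its local version costs $\lesssim\ell^{-50}$ in norm, and its mean in the distorted model is $\lesssim\ell^{-d}$. For $s\ge1$, split the integral $\gamma^s\xi_i(y)$ over unit cubes. The terms fall into $K^C$ families of independent variables. By \eqref{eq:sum},
\[
\|\gamma^s\xi_i(y)\|_*\lesssim\varepsilon s^{-d/4}+\ell^{-d}\lesssim\varepsilon s^{-3/4}.
\]
The supremum over $(s,y)$ reduces to a net of mesh $\lambda^{-2}$, which has $\lambda^C$ points. For $s\le1$ we use the bound on $|\xi_i|$. This proves the claim.

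Suppose that $\cD\cap B$ cannot be covered as in Lemma~\ref{lem:defect}. Then it contains more than $N$ points at mutual distances larger than $K^4$. The local versions of $E_j$ near such points are independent. For the local versions, this event thus has probability at most
\[
\Big(C\lambda^{d+1}\exp\big(-c(\lambda^{3}\varepsilon)^{-1/100}\big)\Big)^{N}.
\]
Its indicator has norm at most $CN^{-100}\lambda^3\varepsilon=C\varepsilon/\lambda^2$. The exceptional events of Lemma~\ref{lem:local} have norm at most $\ell^{-1}$.

Outside these events, jumps in $B$ have length at most one unit, and Lemma~\ref{lem:defect} applies to the moves. By the exit bound, the final stopping has a negligible effect. The support and total variation conditions hold at level $j+1$. In case (a), Lemma~\ref{lem:step} bounds the distance to $\gamma^{vT}$ by $K^C\Xi\sqrt\lambda$. In case (b) we have $\Xi>N^{-2}$, and the distance is $\lesssim N^4+|v-1|\lambda\lesssim\Xi\sqrt\lambda$. Changing the length unit,
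\[
\|E_{j+1}(x)\|_*\lesssim\varepsilon\lambda^{-1/2}.
\]
For $k$ large, this gives $\|E_{j+1}(x)\|_*\le\ell_{j+1}^{-1/3}$.
\end{proof}

\subsection{Step II: a crude bound on exit times}

From now on $q$ is a large fixed exponent, and $k\ge k_0(q)$.

\begin{lemma}\label{lem:trap}
If $\rho\le(k\ell_j)^{-4d}$, the supremum over starting points of the mean exit time from $B=B(x,\lambda_j^2\ell_j)$ has $L^q$ norm at most $\exp(\lambda_j^{4d})$.
\end{lemma}

\begin{proof}
Let $G_y(z)$ be the mean time spent at $y$ before leaving $B$, starting from $z$. The mean exit time is at most $\sum_{y\in\cV\cap B}G_y(y)$. On average $B$ contains at most $e^{2\lambda_j}$ vertices, since $k\le e^{\lambda_0}$. As $q$ is arbitrary, it suffices to bound by $\exp(\lambda_j^{3d})$ the $L^q$ norm of the maximum of $G_y(y)$ over the vertices $y$ in a fixed unit cube $Q_0$.

Put $w=(d+2)\ell_0^2+G_y(y)-G_y$ on $\cV$. This function is positive and superharmonic outside $y$, and the generator applied to it equals $1$ at $y$. Hence $w(z')\le2k\,w(z)$ along every arrow $z\to z'$ in $\cV$.

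\emph{Boxes of level $i$} are the dyadic cubes with side in $(\ell_i/(2d),\ell_i/d]$. A box with center $z$ is \emph{faulty} if $B(z,2K_i^3\ell_i)$ is not tame or $\widehat E_i(z)>\lambda_i^{-3}$. Its probability is at most $\pi_i$, where $\pi_i=\exp(-\ell_i^{1/400})$ for $i\ge1$ by Lemma~\ref{lem:space}, and $\pi_0=\exp(-k^{1/6})$ by Lemma~\ref{lem:base}. A box of level $i\ge1$ is \emph{blocked} if it lies within distance $K_i\ell_i$ of $Q_0$.

Let $z\in\cV$ lie in a box of level $i$ that is neither faulty nor blocked. The ball of this box meets $\cV$, so $e_i(z)\le\lambda_i^{-3}$. Thus $\Pi_i(z)$ gives mass at least $1/10$ to $\{z'_1\ge z_1+\ell_i\}$. Also $\Pi_iw(z)\le2w(z)$. For $i\ge1$ this is superharmonicity, and for $i=0$ it holds because the step lasts at most $(d+2)\ell_0^2$. So some $z'\in\cV$ satisfies
\[
z'_1\ge z_1+\ell_i,\qquad w(z')\le20\,w(z).
\]
Starting from $y$, make such moves, always at the highest available level $i\le j$, until $B$ is left. If no level is available, follow the path of Lemma~\ref{lem:escape}.

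Let $\cT$ be the tree of boxes meeting $B$ that are faulty or blocked, together with all their ancestors up to level $j$. Let $\cT_i$ be its part of level $i$, and $S$ the set of unit cubes in $\cT_0$. There are at most $C\lambda_j^2$ moves of level $j$. A move of level $i-1$ starts in a box of $\cT_i$. Each such box hosts at most $C\lambda_i$ of these moves, because the first coordinate increases. The paths of Lemma~\ref{lem:escape} start in $S$. Outside $B$ we have $w\ge G_y(y)$, so
\[
G_y(y)\le C\ell_0^2\exp\Big(C\lambda_j^2+C\sum_{i\ge1}\lambda_i|\cT_i|+C\,\mathsf w(S)\log k\Big).
\]

Fix a possible value of $\cT$, with $n_i$ unblocked boxes at level $i$. At least $n_i/K_i^C$ of them are faulty independently. Apply H\"older's inequality with weight $(i+2)^{-2}$ for level $i$ and weight $1/4$ for $\mathsf w(S)$. This value contributes to the $q$-th moment at most
\[
\exp\Big(Cq\lambda_j^2+Cq\sum_{i\ge1}\lambda_i|\cT_i|+Cq\,\ell_0^d\,|\cT_0|\log k\Big)\prod_{i\ge0}\pi_i^{\,n_i/K_i^C},
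\]
where we used $i+2\le K_i$. To sum over trees, give each box of level $i\ge1$ the factor $2^{\#\text{children}}\le e^{C\lambda_i^d}$. Give the whole tree the factor $2^{J}\le e^{C\lambda_j^{2d}}$, where $J$ counts the boxes of level $j$ meeting $B$. The reciprocal of the product is the probability of the tree under fair coin tossing, so these reciprocals sum to at most one. The sum over trees is thus at most the largest contribution with these factors included.

In that contribution every unblocked box has a total factor at most $1$, by the values of $\pi_i$. There are at most $K_i^C$ blocked boxes at level $i$. The $q$-th moment is therefore at most $\exp(q\lambda_j^{3d})$.
\end{proof}

\subsection{Step III: the clock}

Let $\ell_j^2\tau_j(x)$ be the mean duration of a step of level $j$ from $x$.

\begin{lemma}\label{lem:clock}
There are numbers $\bar\tau_j$, with $\bar\tau_0=d+2$ and $|\bar\tau_{j+1}-\bar\tau_j|\le K_j^C\ell_j^{-1/3}$, such that, if $\rho\le(k\ell_j)^{-4d}$,
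\[
\Big\|\sup_{B(x,\ell_j)}|\tau_j-\bar\tau_j|\Big\|_{L^q}\le\ell_j^{-1/3}.
\]
\end{lemma}

\begin{proof}
The case $j=0$ follows from Lemma~\ref{lem:base}. For the induction, keep the notation of Step~I. The event that $B$ contains a defect or a long jump has probability at most $\lambda^C\pi_j$. By Lemma~\ref{lem:trap} with exponent $2q$, its contribution is negligible.

Outside this event, $v\tau_{j+1}=T^{-1}\sum_{u<T}\Pi^u\tau_j$, up to a negligible multiple of $\sup_B\tau_j$. Put $\zeta=\ind_{\bar e<1}\Pi^K(\tau_j-\bar\tau_j)$. Let $\bar\zeta$ be its mean in the flat model, and set $\bar\tau_{j+1}=(\bar\tau_j+\bar\zeta)/v$. Lemmas~\ref{lem:smooth} and~\ref{lem:avg} give
\[
|\tau_{j+1}-\bar\tau_{j+1}|\lesssim T^{-3/4}\,\Xi',
\]
where
\[
\Xi'=|\bar\zeta|+\sup_B|\tau_j-\bar\tau_j|+\sup_{s\le T}\sup_B\,(1+s)^{3/4}|\gamma^s(\zeta-\bar\zeta)| .
\]
We estimate $\Xi'$ as in Step~I. Replace $\zeta$ by its local version truncated at $\exp(\ell^{1/4})$; the cost is negligible by Lemmas~\ref{lem:local} and~\ref{lem:trap}. By the Cauchy--Schwarz inequality, its mean in the distorted model differs from $\bar\zeta$ by $\lesssim\varepsilon\ell^{-d/2}$. The Marcinkiewicz--Zygmund inequality replaces \eqref{eq:sum}, and the net costs $\lambda^{C/q}$. So $\|\Xi'\|_{L^q}\lesssim\lambda^{C/q}\varepsilon$. Since $T^{-3/4}=\lambda^{-3/2}$, the induction closes for $q$ large.
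\end{proof}

We define $a_k=1/\lim_j\bar\tau_j$. Since $\ell_0\to\infty$ with $k$, we have $a_k\to1/(d+2)$.

\subsection{Step IV: conclusion}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
Let $t\ge\ell_0^{30}$ and $K=\lceil\log^2t\rceil$. Take $q$ large in terms of $M$. By Lemmas~\ref{lem:space} and~\ref{lem:clock}, with probability at least $1-t^{-M}$, jumps in $B(0,3t)$ are short, and there
\[
e_j\le\ell_j^{-1/4},\qquad|\tau_j-1/a|\le\ell_j^{-1/4}
\]
for all levels with $t^{1/20}\le\ell_j\le t$.

Choose a level $\ell=\ell_j$ such that $L=\sqrt t/\ell$ lies in $[\ell^{1/10},\ell^{1/8}]$. Let $Z_i$ and $S_i$ be the position and the time after $i$ steps of this level. By \eqref{eq:couple}, for $i\le2L^2$ the chain stays at expected distance $O(\ell)$ from a Gaussian walk. From any point, a ball of radius $K_j\ell$ is left after $\lesssim1$ steps on average, hence in mean time $\lesssim\ell^2$. By the Markov property, the duration of a step has second moment $\lesssim\ell^4$. Therefore
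\[
\mathbf E|S_i-i\ell^2/a|\lesssim\ell^2\big(i\ell^{-1/4}+\sqrt i\big)\lesssim\ell^2L .
\]
For $s\le t$, the index of the step in progress at time $s$ thus lies within $L^{3/2}$ of $as/\ell^2$, except with probability $\lesssim L^{-1/2}$. Over this window the walk moves by $\lesssim\ell L^{3/4}$ on average.

In particular, $\mathbf P_y(|Y_s-y|>C\sqrt t)\le1/4$ for all $s\le t$ and all relevant $y$. By the strong Markov property, the exit bound then applies to $Y$ on $[0,t]$, with $r$ of order $\sqrt t$. So the exceptional event contributes $\lesssim\sqrt t\,L^{-1/2}$, and
\[
W(P_s(x),\gamma^{as}(x))\lesssim\sqrt t\,L^{-1/4}.
\]
Since $L\ge t^{1/22}$, this proves \eqref{eq:good1}. The same argument applies to every time in $[t^{1/5},t]$ in place of $t$.

For \eqref{eq:good2}, put $t_1=t/2$ and $t_{i+1}=t_i^{1-\delta/2}$. By \eqref{eq:good1} and a maximal coupling of Gaussians, the walks from $x$ and $y$ can be brought within distance $t_1^{(1-\delta)/2}$ in time $t_1$, with probability at least $0.8$. This distance is $o(\sqrt{t_2})$. We can therefore repeat with $t_2,t_3,\dots$, each time with failure probability $o(1)$. After a bounded number of rounds, the distance is at most $t^{1/8}$.

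Now take a level with $t^{1/6}\le\ell_i\le t^{1/5}$. By Lemma~\ref{lem:smooth}, after $K_i$ steps of this level the two positions agree with probability $1-o(1)$. The elapsed times differ by $\lesssim t^{2/5}$ on average, and a time of order $t$ remains. The walk is a discrete chain run by a Poisson clock, so $\TV{P_s(z)-P_{s'}(z)}\le C|s-s'|/\sqrt s$. The time difference thus costs $o(1)$, and \eqref{eq:good2} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poisson}]
The unbounded regular set in the proof of Lemma~\ref{lem:local} gives an infinite strongly connected component. Part i of that lemma, applied to large balls, shows that it is unique and that every vertex of $\cV$ leads to it. On this component the walk is therefore $Y$. By Proposition~\ref{prop:A} and the Borel--Cantelli lemma, almost surely \eqref{eq:good1} holds on $B(0,t)$ for all large dyadic $t$. This gives convergence of the finite-dimensional distributions, and tightness by Aldous' criterion.
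\end{proof}

\section{Response to a small distortion}\label{sec:dist}

We prove Proposition~\ref{prop:B}. Here $P_t$ is the flat semigroup and $P'_t$ the distorted one, on the same points. Let $K=\lceil\log^2\rho\rceil$. Let $t_0$ and $\eta$ be powers of two of order $\rho^{-\epsilon'}$ and $t_0^{\delta/(d+3)}$. We write $A\preceq B$ for $A\le t_0^CB$, with $C$ independent of $\epsilon'$. At the end we take $\epsilon'$ so small that these factors are at most $\Lambda$. As $\rho\le k_0^{-10d}$, we may assume that $\rho$ is small. In particular $K^{C/\epsilon'}\le t_0$.

``With high probability'' means with probability at least $1-\rho^{M'}$, simultaneously on a ball whose radius is a large power of $1/\rho$. Here $M'$ can be prescribed by increasing $k_0$, so exceptional events do not affect the expectations below. At good times the exit bound applies, as in Step~IV. We therefore pass freely between $P_t$ and the kernel stopped on leaving a ball of radius $K\sqrt{at}$, which is local.

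\subsection{Regularity and rate of homogenization}

The first lemma follows the principle of Avellaneda and Lin \cite{AL} that approximation at all scales implies regularity.

\begin{lemma}\label{lem:reg}
Suppose that the dyadic times in $[t_0,t]$ are good everywhere for $P$. Then, for $s\le2t$,
\[
P_s(x,B(y,1))\preceq(1+s)^{-d/2},\qquad\TV{P_s(x)-P_s(y)}\preceq\frac{1+|x-y|}{\sqrt{1+s}}.
\]
The same statement holds for $P'$.
\end{lemma}

\begin{proof}
Let $s\in[\eta^2t_0,t]$ be dyadic and $r=K\sqrt s$. By \eqref{eq:good1}, $P_s(x,B(y,r/\eta))\lesssim\eta^{-d}$, and this is negligible unless $|x-y|\le2r$. Apply also \eqref{eq:TV} to $P_{s/\eta^2}$ with $T=\eta^2$. For every probability $\nu$ and bounded $g$, we obtain
\begin{align*}
\sup_y\nu P_s(B(y,r/\eta))&\lesssim\eta^{-d}\sup_y\nu(B(y,r)),\\
\sup_y\osc_{B(y,r/\eta)}P_sg&\lesssim\eta^{-1}\sup_y\osc_{B(y,r)}g .
\end{align*}
Iterate with $s,s/\eta^2,s/\eta^4,\dots$ down to $\eta^2t_0$. There are at most $C/\epsilon'$ iterations, and the total time is at most $2s$. The two quantities to be bounded, after taking the supremum in $x$ for the first, decrease with time. The lemma follows.
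\end{proof}

\begin{lemma}\label{lem:rate}
With high probability, $W(P_t(x),\gamma^{at}(x))\preceq t^{1/4}$ for $1\le t\le\rho^{-2}$.
\end{lemma}

\begin{proof}
Let $T=\eta^2$ and $t_i=T^it_0$. We construct numbers $\alpha_i,\theta_i$ such that, with high probability, $P_{t_i}$ has error at most $\theta_i$ in the unit $\sqrt{\alpha_it_i}$. By Proposition~\ref{prop:A} we can start with $\alpha_0=a$ and $\theta_0=Ct_0^{-\delta}$. That proposition also supplies the total variation condition at every stage.

In \eqref{eq:xi}, replace the condition $\bar e<1$ by $\bar e\le2\theta_i$. By isotropy, both fields are centered for some $v$ with $|v-1|\lesssim\theta_i$. Hoeffding's inequality for their local versions gives the hypotheses of Lemma~\ref{lem:step} with $\Xi\lesssim\theta_i$. Since $T\theta_i\le1$, we can take $\alpha_{i+1}=v\alpha_i$ and $\theta_{i+1}=K^CT^{-1/4}\theta_i$. Hence $\theta_i\preceq t_i^{-1/4}$.

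Stop at the first $I$ with $t_I\ge\rho^{-1/\delta}$. Comparison with \eqref{eq:good1} gives $|\alpha_I-a|\le C\rho$, so $|\alpha_i-a|\lesssim\theta_i+\rho$. This proves the claim at the times $t_i$. Any other time is a sum of at most $T$ copies of each smaller $t_i$ and a remainder at most $t_0$. The errors add, as in \eqref{eq:couple}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:B}}

Put $Q=P_{t_0}$, $Q'=P'_{t_0}$ and $u(x)=\TV{Q'(x)-Q(x)}$.

\begin{lemma}\label{lem:sparse}
For each fixed $x$, we have $\E u(x)\preceq\rho$ and $\E\sup_{B(x,1)}Q'u\preceq\rho$. Using $D$ instead of the Euclidean distance for the initial replacement at $x$ changes the initial law by $\preceq\rho$ in mean total variation.
\end{lemma}

\begin{proof}
If $k\le t_0$, bound all three quantities by the indicator of a near tie, as in Lemma~\ref{lem:local}, counting $x$ as an additional vertex.

If $k>t_0$, then with high probability all points are regular and all vertices lie in $\cV$. After a jump or an initial replacement, each vertex has probability at most $1/k$. A fixed $x$ is almost surely not a vertex. So the first two quantities are at most $Ct_0k^{-2}$ times the number of arrows starting in $B(x,t_0)$ that differ in the two graphs. The number of such arrows at one vertex is at most twice the number of points in the shell of width $2\rho$ outside its $k$NN ball. This has mean at most $Ck\rho$, which gives all three bounds.
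\end{proof}

Let $U_s(x)$ be the average of $z\mapsto\sup_{B(z,1)}Q'u$ over $B(x,K^2\sqrt s)$. The averaged function is $t_0$-local and takes values in $[0,1]$. By Lemma~\ref{lem:sparse} and Chernoff's bound,
\begin{equation}\label{eq:U}
\E U_s(x)\preceq\rho,\qquad\text{and}\qquad U_s(x)\preceq\rho+s^{-d/2}\ \text{ with high probability.}
\end{equation}
Whenever Lemma~\ref{lem:reg} applies to $P'$, we have $Q'^ju\preceq U_s(x)$ on $B(x,CK\sqrt s)$, for $j\ge1$ and $jt_0$ of order $s$. For $t=Jt_0$ we use the identity
\begin{equation}\label{eq:duh}
P'_tf-P_tf=\sum_{j<J}Q'^jg_j,\qquad g_j=(Q'-Q)Q^{J-1-j}f .
\end{equation}
Lemma~\ref{lem:reg} for the flat model gives $|g_j|\preceq u\,\|f\|_\infty(J-j)^{-1/2}$. With the exit bound, it also gives $|g_j|\preceq u$ when $f$ is $1$-Lipschitz.

\medskip\noindent\emph{The quenched estimates.} We show by induction that all dyadic times in $[t_0,\rho^{-5/4}]$ are good for $P'$. For $t\le t_0^C$, this follows from Proposition~\ref{prop:A} if $\epsilon'$ is small. Let $t>t_0^C$, and suppose that the dyadic times up to $t/2$ are good. By \eqref{eq:U} and \eqref{eq:duh},
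\[
W(P'_s(x),P_s(x))\preceq1+\rho s\le2s^{1/4},\qquad1\le s\le t .
\]
With Lemma~\ref{lem:rate}, this gives \eqref{eq:good1}. Inequality \eqref{eq:TV} for $P'_{t/\eta^2}$, with $T=\eta^2$, gives \eqref{eq:good2}. This completes the induction. The last display, Lemma~\ref{lem:rate} and Lemma~\ref{lem:reg} now give \eqref{eq:WL}.

\medskip\noindent\emph{The averaged estimate.} Let $\beta_t(x)$ and $\beta'_t(x)$ be the quenched mean displacements of the two walks. Then $\beta'_{2t}=\beta'_t+P'_t\beta'_t$. By isotropy, $\E\beta_t=\E P_t\beta_t=0$. Hence
\begin{equation}\label{eq:id}
B_{2t}-B_t-\gamma^{at}B_t=\E\big[(P'_t-P_t)\beta_t\big]+\E\big[(P'_t-\gamma^{at})(\beta'_t-\beta_t)\big].
\end{equation}
We have $|\beta_t|\preceq t^{1/4}$. By \eqref{eq:duh}, the first term is $\preceq\rho\,t^{1/4}\sum_j(J-j)^{-1/2}\preceq\rho\,t^{3/4}$.

For the second term, \eqref{eq:duh} applied to the coordinate functions gives $\beta'_t-\beta_t=\sum_jP'_{jt_0}g_j$ with $|g_j|\preceq u$. Fix $j$, and put $G_s=\E P'_sg_j$ for multiples $s$ of $t_0$. Then $|G_s|\preceq\rho$. For $s\ge2t_0$, split $s$ into two comparable parts and use both bounds of Lemma~\ref{lem:reg}. For $y,z\in B(x,CK\sqrt s)$ this gives
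\[
|P'_sg_j(y)-P'_sg_j(z)|\preceq U_s(x)\,(1+|y-z|)\,s^{-1/2}.
\]
Together with the Wasserstein estimate for $P'$ and \eqref{eq:U}, we get, for $s'\le s$,
\[
\|G_{s+s'}-\gamma^{as'}G_s\|_\infty\preceq\rho\,s^{-1/4}.
\]
Chaining along $s,2s,4s,\dots$ extends this to $s'=t$. The second term of \eqref{eq:id} is therefore $\preceq\rho\sum_{j<J}(1+j)^{-1/4}\preceq\rho\,t^{3/4}$. This proves \eqref{eq:double}.\hfill$\Box$

\section{Convergence on the manifold}\label{sec:man}

We prove Proposition~\ref{prop:C}. Multiplicative constants may now depend on $\cM$ and $p$, but exponents do not. Let $K=\lceil\log^2h\rceil$. We replace the sample by a Poisson process of intensity $np\mu$. Conditioning on having $n$ points multiplies probabilities by at most $C\sqrt n$. So it suffices to work with high probability, meaning with probability $1-O(h^M)$ for a large $M=M(d)$.

\subsection{Charts}

Fix $x_0\in\cM$ and take normal coordinates at $x_0$ for the induced metric multiplied by $p^{2/d}$. In them, $p\mu$ has a density $J(v)=1+O(|v|^2)$. Replace $v_1$ by $\int_0^{v_1}J(s,v_2,\dots,v_d)\,ds$. The resulting chart $\Phi$ sends $p\mu$ to Lebesgue measure, and uniformly in $x_0$,
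\[
p(x)^{1/d}\|x-y\|_2=|\Phi x-\Phi y|\,\big(1+O(|\Phi x|^2+|\Phi x-\Phi y|)\big).
\]
Under $\Phi/h$ the points form a Poisson process of intensity $k/V_d$, which we extend independently to $\R^d$. Fix a radius $R\ge K^5$. For $v=\Phi x/h$ and $w=\Phi y/h$, put $D(v,w)=p(x)^{1/d}\|x-y\|_2/h$ if $|v|\le R$ and $|v-w|\le K^3$. Otherwise put $D(v,w)=|v-w|$. Then \eqref{eq:D} holds for
\begin{equation}\label{eq:rho}
\rho\ge CK^3(h^2R^2+hK^3).
\end{equation}
With high probability the two graphs have the same arrows from $B(0,R)$.

Let $\cV_n$ be the set of sample points from which a directed path reaches distance $K^3h$. Apply Lemma~\ref{lem:local} with $r=K^4$ in polynomially many charts. With high probability, $\cV_n$ corresponds to $\cV$ in $B(0,3R/4)$. A vertex whose strongly connected component has diameter at least $K^3h$ communicates with the nearby sets $H$ of that lemma. Since $\cM$ is connected, there is exactly one such component. It is $CK^2h$-dense, while the other components have at most $kK^C$ vertices. It is therefore $\cC_n$. Every vertex of $\cV_n$ leads to it, so an arrow from $\cC_n$ ends in $\cC_n$ if and only if it ends in $\cV_n$.

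Let $P_t$ now be the semigroup of the rate one walk on $\cV_n$. Other starting points are replaced by one of their $k$ nearest points of $\cV_n$ in $\R^m$. Then $P_t=e^{h^2t\cA_n}$ on $\cC_n$.

\subsection{The drift coefficient}

In the flat model, let $\sigma$ be the exit time from $B(0,t)$, and define
\begin{equation}\label{eq:b}
b(t)=\frac1t\,\E\Big[\mathbf E_0\big[(Y_{t\wedge\sigma})_1\big]\sum_{z\in\omega\cap B(0,t^2)}z_1\Big].
\end{equation}
Clearly $|b(t)|\le(kt)^C$.

\begin{lemma}\label{lem:taylor}
There is $c_1=c_1(d)\in(0,1/(20d))$ with the following property. If $kt\le h^{-c_1}$ and $t$ is at least a fixed positive power of $1/h$, then for smooth $f$, uniformly in $y\in\cM$,
\[
\E P_tf(y)-f(y)=h^2t\,\big(\cA_{a,b(t)}f(y)+O(t^{-\delta/2})\big).
\]
\end{lemma}

\begin{proof}
Use normal coordinates at $y$ for the induced metric, with length unit $h_y=hp(y)^{-1/d}$. On $B(0,t^2)$, ambient distances are Euclidean up to a factor $1+O(h^2t^4)$. By the near tie bound, the jump rules are the Euclidean ones, except with probability $h^2(kt)^C$. The intensity is
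\[
(k/V_d)\big(1+h_y\,z\cdot\nabla\log p(y)+O(h^2t^4)\big).
\]
Its likelihood ratio with respect to the homogeneous process on $B(0,t^2)$ is therefore
\[
1+h_y\nabla\log p(y)\cdot\sum_{z\in\omega\cap B(0,t^2)}z,
\]
up to an error $h^2(kt)^C$ in $L^1$. By the exit bound we may stop the walk at $\sigma$, and by Lemma~\ref{lem:local} it then depends only on the points of this ball. By isotropy, its averaged displacement is
\[
h_y\,t\,b(t)\,\nabla\log p(y)+O\big(h^2(kt)^C\big).
\]
By Proposition~\ref{prop:A}, its matrix of second moments is $atI+O(t^{1-\delta/2})+O(h(kt)^C)$. Choose $c_1$ so that $h(kt)^C\le1/t$, and apply Taylor's formula to $f$.
\end{proof}

Apply the lemma to the components of $\Phi$, in a chart with $R\ge K^4\sqrt t$. For $|v|\le R/2$, the averaged displacement of the distorted model satisfies
\begin{equation}\label{eq:Bt}
B_t(v)=ht\,\big(\cA_{a,b(t)}\Phi(\Phi^{-1}(hv))+O(t^{-\delta/2})\big)+O(K\Lambda\rho\sqrt t).
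\end{equation}
The last term accounts for the different initial replacement, by Lemma~\ref{lem:sparse}.

\begin{lemma}\label{lem:b}
Let $c_2=1/(20d^2)$. For $k\ge k_0(d)$ the limit $b_k=\lim_jb(2^j)$ exists, and $|b(t)-b_k|\le Ct^{-\delta/2}$ for all dyadic $t\ge k^{c_2}$. Moreover $b_k\to1/(d+2)$.
\end{lemma}

\begin{proof}
The numbers $b(t)$ do not depend on the manifold. We may therefore use a fixed sphere, a fixed density, and a point $x_0$ with $\nabla p(x_0)\ne0$. Given a dyadic $t\ge k^{c_2}$, choose the intensity so that $h=(2kt)^{-1/c_1}$. Take $R=K^4\sqrt{2t}$ and $\rho=K^7h$. Choose $\epsilon=\epsilon(d)$ so small that $\Lambda\le t^{1/10}$.

Insert \eqref{eq:Bt}, for $t$ and $2t$, into \eqref{eq:double} at $v=0$. The function $\cA_{a,b(t)}\Phi$ varies by at most $h(kt)^C\le1/t$ over the chart, after decreasing $c_1$ if necessary. Dividing by $ht$ gives $|b(2t)-b(t)|\le Ct^{-\delta/2}$. This proves the first two claims. The last follows from Lemma~\ref{lem:mf}.
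\end{proof}

\subsection{Proof of Proposition~\ref{prop:C}}

Write $\cA=\cA_{a_k,b_k}$. For $c$ small, $k\le n^c$ implies $k\le h^{-c_1/2}$. Put $\kappa=c_1/40$. Let $t'$ and $t$ be the largest powers of two below $h^{-c_1/2}$ and $h^{-1-\kappa}$. In each chart take
\[
R=K^4\sqrt{2t},\qquad\rho=h^{1-2\kappa},\qquad\epsilon=\kappa/10 .
\]
Then \eqref{eq:rho} holds, and $2t\le\rho^{-5/4}$.

\medskip\noindent\emph{The average at time $t$.} By \eqref{eq:double}, the function $\bar B_s=B_s/s$ satisfies
\[
\big\|\bar B_{2s}-\tfrac12(\bar B_s+\gamma^{as}\bar B_s)\big\|_\infty\le\Lambda\rho\,s^{-1/4}.
\]
So $\bar B_t(0)$ and $\bar B_{2t}(0)$ are averages of $\bar B_{t'}$, up to an error $C\Lambda\rho\,t'^{-1/4}=O(h^{1+2\kappa})$. These averages give negligible weight to $\{|v|>R/2\}$. By \eqref{eq:Bt} at time $t'$ and Lemma~\ref{lem:b}, both equal $h(\cA\Phi(x_0)+O(h^c))$. The second moments are given by \eqref{eq:WL}.

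Fix a smooth $f$ and put $g=P_t(P_tf-f)$. The point $x_0$ is arbitrary, so Taylor's formula gives, uniformly on $\cM$,
\begin{equation}\label{eq:Eg}
\E g=h^2t\,\big(\cA f+O(h^c)\big).
\end{equation}
Also, with high probability, $|P_tf-f|$ and $|g|$ are $\lesssim\Lambda ht^{1/4}+h^2t\lesssim\Lambda ht^{1/4}$.

\medskip\noindent\emph{Removing the fluctuations.} The bound on $g$ is much larger than its mean, so we average once more. Let $T=\lceil h^{-2/5}\rceil$. View $\Pi=P_t$ in the chart $\Phi/h$ at $x_0$, with length unit $\sqrt{at}$, on the ball of radius $2K^2\sqrt T$.

At a point $y$ of this ball, consider the change of coordinates from the chart centered at $y$. Its differential is within $K^Ch^2tT$ of an isometry, and its second derivative is $O(h\sqrt t)$. By \eqref{eq:WL},
\[
W(\Pi(y),\gamma(y))\le\phi:=K^C\Lambda t^{-1/4}.
\]
Since $T\phi\le\sqrt T$, \eqref{eq:couple} and the exit bound confine the chain to distance $K\sqrt T$.

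Let $\Xi=K^C\Lambda^2ht^{1/4}$. By the second bound in \eqref{eq:WL}, the functions $g$ and $\E g$ are $\Xi$-Lipschitz up to an additive error $\Xi t^{-1/2}$. Hence $|(\Pi-\gamma)(g-\E g)|\le C\Xi\phi$. With high probability, $g$ agrees, up to negligible errors, with a field bounded by $\Xi$ that has range of dependence $K^C$. Hoeffding's inequality gives $|\gamma^s(g-\E g)|\lesssim\Xi(1+s)^{-3/4}$. Lemma~\ref{lem:avg} now yields, within one unit of $x_0$,
\[
\frac1{h^2tT}\Big|\sum_{j<T}\Pi^j(g-\E g)\Big|\lesssim\Lambda^3\Big(\frac1{h(tT)^{3/4}}+\frac1{ht}\Big)\lesssim\Lambda^3\big(h^{1/20}+h^\kappa\big).
\]
The right side is $O(h^{\kappa/2})$.

We have $P_{(T+1)t}f-f=(P_tf-f)+\sum_{j<T}\Pi^jg$. Put $s_n=h^2(T+1)t$, which is of order $h^{3/5-\kappa}$. By \eqref{eq:Eg} and a union bound over the charts, with high probability,
\[
e^{s_n\cA_n}f-f=s_n\big(\cA f+O(h^c)\big)\quad\text{on }\cC_n .
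\]
Apply this to the $m$ coordinate functions and their pairwise products. Up to time $s_n$, the walk generated by $\cA_n$ moves by $\lesssim\sqrt{s_n}$, except with negligible probability. Extend $f\in\cF$ to $\R^m$ with bounded $C^3$ norm and expand it to second order. Both estimates of Proposition~\ref{prop:C} follow, uniformly over $\cF$.\hfill$\Box$

\appendix
\section{Some estimates for a large number of neighbors}

Let $\bar Y$ be the walk with independent jumps that are uniform in the unit ball. It jumps once at time $0$ and then at rate one. Its covariance per unit time is $I/(d+2)$. Put $\varsigma=k^{-1/(4d)}$.

\begin{lemma}\label{lem:base}
Let $k$ be large and $\rho\le1/k$. With probability at least $1-e^{-k^{1/5}}$, all vertices of $B(x,k)$ lie in $\cV$, the $k$NN radii there are $1+O(\varsigma)$, and each jump law there is within $C\varsigma$ of that of $\bar Y$ in the distance $W$. On this event, $E_0(x)\le\ell_0^{-1/2}$, and $|\tau_0-(d+2)|\le\ell_0^{-1/2}$ on $B(x,\ell_0)$.
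\end{lemma}

\begin{proof}
Subdivide the cells into cubes with side of order $\varsigma$. Each has a mean count of order $k^{3/4}$. By Chernoff's bound and Lemma~\ref{lem:local}, with the stated probability all counts in $B(x,2k)$ have relative error at most $k^{-1/4}$, and $B(x,k)$ meets $\cV$. The first claims follow. We also see that the jump laws at two points $z,z'$ differ by at most $C(|z-z'|+\varsigma)$ in total variation.

Thus $Y$ and $\bar Y$ can be coupled, with the same clock, at expected distance at most $C(1+t)\varsigma$ up to time $t$. For $t=(d+2)\ell_0^2$ this is smaller than any power of $1/\ell_0$. So is the probability of leaving the ball of radius $K_0\ell_0$ about the starting point. Telescoping with the bound $\|\nabla^3\gamma^if\|_\infty\le C/i$, for $1$-Lipschitz $f$, shows that $\bar Y_t$ is within $C\log t$ of its Gaussian approximation in $W$.

By the local limit theorem, two copies of $\bar Y$ started at distance at most $\ell_0/10$, with the same clock, can be made to agree just before their last jump, with probability at least $0.9$. The corresponding copies of $Y$ are then at distance $o(1)$. They merge at the last jump with probability $1-o(1)$.
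\end{proof}

\begin{lemma}\label{lem:mf}
If $k^{c_2}\le t\le2k^{c_2}$, then $b(t)\to1/(d+2)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Put $\psi(x,r)=k^{-1}\sum_{z\in\omega\cap B(x,r)}(z-x)$, which is centered. Use Bernstein's inequality on a grid of mesh $1/k$, bounding the remainders by the counts in thin shells. With probability at least $1-k^{-10}$, for $x,x'\in B(0,k)$ and $r,r'\le2$,
\[
|\psi(x,r)-\psi(x',r')|\le k^{-1/2}(\log k)^2\,\big(|x-x'|+|r-r'|+1/k\big)^{1/2}.
\]
On the event of Lemma~\ref{lem:base}, the mean jump from $x$ is $\psi(x,r)$ for some $r=1+O(\varsigma)$. Dynkin's formula and the coupling with $\bar Y$ give
\[
\mathbf E_0[Y_{t\wedge\sigma}]=\psi(0,1)+\int_0^t\mathbf E\,\psi(\bar Y_s,1)\,ds+O\big(k^{-1/2}(\log k)^2\,t^{3/2}\varsigma^{1/2}\big).
\]
The sum $S$ in \eqref{eq:b} has $L^2$ norm at most $Ck^{1/2}t^{d+2}$. For $|x|\le t^2-1$,
\[
\E[\psi_1(x,1)\,S]=\frac1{V_d}\int_{B(x,1)}(z_1-x_1)\,z_1\,dz=\frac1{d+2}.
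\]
Hence $b(t)=1/(d+2)+O\big(1/t+t^{d+5/2}k^{-1/(8d)}\log^2k\big)$. The error tends to $0$ because $c_2=1/(20d^2)$.
\end{proof}

\end{document}
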